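\documentclass[12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,ascmac}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Ent}{\operatorname{Ent}}

\title{How far must Skeptic look ahead?\\ Ergodic theorems in stationary predictive games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study predictive games on $A$ letters in which Forecaster quotes the conditional probabilities of a stationary measure of full support. Against a Markov measure, Lempel-Ziv betting is known to force the law of large numbers and the convergence of the compression rate to the entropy. We show that, in general, forcing these laws depends on how far ahead Skeptic can inspect the forecasts. No horizon fixed in advance suffices against all $\beta$-mixing Forecasters, so no prequential strategy does. For the mixing rate $O(n^{-s})$, a horizon $c^n$ in round $n$ suffices if $c>A^{1/s}$ and fails if $c<A^{1/s}$. If Skeptic may choose how far to look, one algorithm forces both laws against every ergodic Forecaster. This follows from an effective zero-one law for statistics that become insensitive to their first symbol at a known uniform rate. Ergodicity cannot be dropped: there is a computable stationary measure with a computably random sequence whose letter frequencies do not converge.
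\end{abstract}

%==================================================================
\section{Introduction}
%==================================================================

In game-theoretic probability \cite{SV}, a limit theorem is proved by exhibiting a gambler whose capital diverges whenever the theorem fails. We start from one such result, due to Nomura and Fujiwara \cite{NF}, and ask whether it extends to ergodic theory.

Fix $\Omega=\{1,\dots,A\}$ with $A\ge2$. We write $\omega_i^j=\omega_i\cdots\omega_j$, and $\sigma$ for the left shift. The cylinder of a word $x\in\Omega^*$ is $[x]$, and $\mu(x)$ means $\mu([x])$. Logarithms are binary. We identify a \emph{Forecaster} with a stationary probability measure $P$ on $\Omega^\infty$ such that $P(x)>0$ for all words $x$. A \emph{horizon} is a nondecreasing integer-valued function $H$ with $H(n)\ge n$.

\medskip
\begin{itembox}[l]{\bf Stationary predictive game with horizon $H$}
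\textbf{Players}: Forecaster, Skeptic, Reality.\\
\textbf{Protocol}: $K_0=1$. Forecaster privately fixes $P$.\\
\hspace*{1em}FOR $n=1,2,\dots$:\\
\hspace*{2em}Forecaster discloses $P(x)$ for all $x\in\Omega^{H(n)}$.\\
\hspace*{2em}Skeptic chooses $\alpha_n\in\mathbb R^\Omega$.\\
\hspace*{2em}Reality chooses $\omega_n\in\Omega$.\\
\hspace*{2em}$K_n:=K_{n-1}\bigl\{1+\alpha_n(\omega_n)-\sum_{a}\alpha_n(a)P(a\mid\omega_1^{n-1})\bigr\}$.\\
\hspace*{1em}END FOR.
\end{itembox}
\medskip

Skeptic bets only on the next letter, but he sees every forecast that would be issued, on any history, up to round $H(n)$. A strategy that uses only the forecasts actually issued, as Dawid's prequential principle \cite{Dawid} requires, has horizon $H(n)=n$.

A strategy is \emph{prudent} if its capital always stays positive. Against a given $P$, a prudent strategy amounts to a probability measure $Q$ of full support, through
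\[
 K_n=\frac{Q(\omega_1^n)}{P(\omega_1^n)}.
\]
It has horizon $H$ when, for each $n$, the restriction of $Q$ to $\Omega^n$ is a function of the restriction of $P$ to $\Omega^{H(n)}$. We assume no regularity of this function. A prudent strategy \emph{forces} a property if $K_n\to\infty$ on every sequence that lacks it.

Let $S_n(w)$ count the occurrences of $w$ in $\omega_1^n$. Let $Q_{LZ}$ be the measure of \cite{NF} under which each new phrase of the incremental parsing \cite{ZL} is uniform over its possible values, and let
\[
 R_n:=-\frac1n\log Q_{LZ}(\omega_1^n)
\]
be the compression rate. With $h(P)$ denoting the entropy rate, the two laws of interest are
\begin{gather}
 \lim_{n\to\infty}S_n(w)/n=P(w)\quad\text{for every nonempty word }w,\tag{F}\label{F}\\
 \lim_{n\to\infty}R_n=h(P).\tag{E}\label{E}
\end{gather}

\begin{thm}[Nomura and Fujiwara \cite{NF}]\label{thm:NF}
If Forecaster is Markov of finite order, the capital of $Q_{LZ}$ is unbounded on every sequence violating \eqref{F} or \eqref{E}.
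\end{thm}

Nomura and Fujiwara propose to define the entropy of a game with a stationary ergodic Forecaster as the limiting compression rate. They leave open whether this can be done, and they question whether such a Forecaster fits the prequential principle \cite[Section 4.2]{NF}. A Skeptic who knows all of $P$ and has unlimited resources can force any event of probability one \cite{Ville}. The issue is therefore what he must know, and whether he can compute his bets.

Let $\beta(n)$ be the supremum over $m$ of the total variation distance between the law of $(\omega_1^m,\sigma^{m+n}\omega)$ and the product of its marginals. Forecaster is \emph{$\beta$-mixing} if $\beta(n)\to0$, which implies ergodicity. Call a finite measure $\mu$ \emph{$\eta$-fair} if $|\mu(xa)-\mu(x)/A|\le\eta\mu(x)$ for all $x\in\Omega^*$ and $a\in\Omega$. Say that $\omega$ \emph{oscillates} if neither its empirical letter distribution $\hat p_n$ nor its compression rate $R_n$ converges.

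Our first result excludes a prequential ergodic theorem, and much more.

\begin{thm}\label{thm:nohorizon}
Let $H$ be any horizon and let $\eta>0$. For every prudent strategy with horizon $H$, there are an $\eta$-fair $\beta$-mixing Forecaster and an oscillating sequence on which $K_n\le90$ for all $n$.
\end{thm}

When a polynomial mixing rate is guaranteed, we find the exact exponential growth rate of the horizon that Skeptic needs.

\begin{thm}\label{thm:threshold}
Let $s>0$, and let $\mathcal C_s$ be the class of Forecasters with $\beta(n)=O(n^{-s})$.
\begin{enumerate}[(i)]
\item If $H(n)\ge c^n$ for some $c>A^{1/s}$, then one strategy with horizon $H$ forces \eqref{F} and \eqref{E} against every $P\in\mathcal C_s$.
\item If $H(n)=O(c^n)$ for some $1<c<A^{1/s}$, then for every prudent strategy with horizon $H$ there are $P\in\mathcal C_s$ and a sequence with bounded capital on which \eqref{F} and \eqref{E} both fail.
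\end{enumerate}
\end{thm}

The exponent comes from balancing two quantities. In $n$ rounds Reality can enter an event of probability about $A^{-n}$ at no cost, and the mixing rate allows an event of probability $N^{-s}$ to remain atypical until time $N$.

Next, let Skeptic decide how far to look. He is now an algorithm that may request rational approximations to finitely many values $P(x)$ before each move. Against an ergodic Forecaster, he can then force a large family of limit theorems.

\begin{thm}\label{thm:zeroone}
Let $P$ be an ergodic Forecaster. Let $f$ be a real function on nonempty words such that
\begin{equation}\label{eqn:stable}
 f(x)\le f(ax)+\delta(|x|)\qquad\text{for all $a\in\Omega$ and all nonempty $x$},
\end{equation}
where $\delta$ is nonincreasing and tends to $0$. Then $\limsup_n f(\omega_1^n)$ and $\liminf_n f(\omega_1^n)$ are almost surely constant in $[-\infty,\infty]$. One algorithm, given oracle access to $P$, $f$ and $\delta$, computes a strategy that forces both to take their almost sure values.
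\end{thm}

The algorithm is told neither these values nor any rate of convergence. Section \ref{sec:app} deduces \eqref{F}, \eqref{E} and several other laws from it.

Finally, recall that $\omega$ is \emph{computably random} for a computable Forecaster if every computable strategy has bounded capital on $\omega$.

\begin{thm}\label{thm:stationary}
For every $\eta>0$ there is a computable $\eta$-fair Forecaster, stationary but not ergodic, for which some computably random sequence oscillates.
\end{thm}

Thus, for one explicit stationary process, no computable betting strategy forces the convergence asserted by Birkhoff's theorem.

The closest earlier work lies in algorithmic randomness. Martin-L\"of random sequences satisfy Birkhoff's theorem \cite{V98} and the Shannon-McMillan-Breiman theorem \cite{Hochman,Hoyrup}, but the corresponding capital processes are only semicomputable. For computable ergodic systems, Schnorr randomness already suffices for Birkhoff's theorem \cite{AGT,GHR,FT}, and Day \cite{Day} gives a version of the entropy theorem for Schnorr random points. The novelty of Theorem \ref{thm:zeroone} is that it uses nothing about the statistic except \eqref{eqn:stable}. Its averaging step adapts an argument of Bienvenu, Day, Hoyrup, Mezhirov and Shen \cite{BDHMS}.

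On the negative side, V'yugin \cite{V01} violates the ergodic theorem with a randomness deficiency that grows slowly but is unbounded. Ryabko \cite{Ryabko} shows that no fixed predictor competes with all stationary measures, whereas our strategies may depend on $P$. Franklin and Towsner \cite{FT} make ergodic averages diverge at any point that is not Martin-L\"of random, for a suitable computable transformation. Their randomness refers to the digits of the initial point and not to the observed process. Since computable maps need not preserve computable randomness \cite{BP}, Theorem \ref{thm:stationary} does not follow by passing to that process. Vovk \cite{Vovk} compares outcomes with forecasts made several steps ahead, without assuming stationarity. Our constructions are indebted to the method of cutting and stacking \cite{Shields}.

Section \ref{sec:prelim} collects the tools, whose proofs are in the Appendix. Section \ref{sec:proofs} proves the four theorems. Section \ref{sec:app} treats entropy, further limit theorems and Szil\'ard's engine, and Section \ref{sec:conclusion} states some remaining questions.

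%==================================================================
\section{Preliminaries}\label{sec:prelim}
%==================================================================

\subsection{Tools for Skeptic}

We allow auxiliary strategies whose capital may vanish, since averaging $Q$ with $P$ restores prudence. A countable mixture of strategies with positive weights forces everything that its members force. It preserves a common horizon, and it is computable if its members and weights are uniformly computable.

The first three lemmas are standard.

\begin{lem}\label{lem:savings}
Every strategy can be converted into one whose capital tends to infinity wherever the original capital is unbounded. The conversion can be made to preserve the horizon, and it can be made effective.
\end{lem}

Write $\Ent(p)$ for the Shannon entropy of a distribution $p$ on $\Omega$.

\begin{lem}\label{lem:ziv}
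Every sequence satisfies $R_n\le\Ent(\hat p_n)+o(1)$. If it satisfies \eqref{F}, then $\limsup_nR_n\le h(P)$.
\end{lem}

The next lemma is L\'evy's Borel-Cantelli lemma in betting form.

\begin{lem}\label{lem:levy}
Let $t_0<t_1<\cdots$, and let $E_j$ be an event determined by $\omega_1^{t_j}$. From these data and $P$ one can compute a strategy that forces
\[
 \omega\in E_j\text{ for infinitely many }j
 \iff \sum_{j\ge1}P(E_j\mid\omega_1^{t_{j-1}})=\infty .
\]
\end{lem}

Ergodicity enters through the fact that nearly invariant events are nearly independent of the first few letters.

\begin{lem}\label{lem:average}
Let $P$ be a Forecaster and $x$ a word, and suppose that
\begin{equation}\label{eqn:mean}
 \Bigl\|\frac1N\sum_{j=0}^{N-1}1_{[x]}\circ\sigma^j-P(x)\Bigr\|_{L^1(P)}<\varepsilon P(x).
\end{equation}
Let $E,E'$ be events such that either $E\subset\sigma^{-j}E'$ for all $0\le j<N$, or $\sigma^{-j}E\subset E'$ for all $0\le j<N$. Then
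\[
 P(E\mid x)\le P(E')+\varepsilon\qquad\text{and}\qquad P(E)\le P(E'\mid x)+\varepsilon .
\]
\end{lem}

\subsection{A Forecaster who postpones decisions}

Write $\|\nu\|$ for the total mass of a measure. A \emph{descending sequence} $(\nu_j,H_j)_{j\ge0}$ consists of finite stationary measures $\nu_j$ and integers $1\le H_0\le H_1\le\cdots$ such that
\[
 \|\nu_0\|=1,\qquad\|\nu_j\|\to0,\qquad\nu_{j+1}(x)\le\nu_j(x)\quad(x\in\Omega^{H_j}).
\]
The restriction of $\nu_j-\nu_{j+1}$ to $\Omega^{H_j}$ is nonnegative, and its two marginals on $\Omega^{H_j-1}$ agree. It therefore extends to a stationary Markov measure $\kappa_j$ of order $H_j-1$.

One should think of $\nu_j$ as the atypical part of the process in which Reality is still hiding. The following lemma builds a mixing process that, up to time $H_j$, gives no sign of which portion of $\nu_j$ will survive.

\begin{lem}\label{lem:hide}
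Fix a positive distribution $\rho$ on $\Omega$. To each descending sequence one can assign a $\beta$-mixing Forecaster $P$ with the following properties.
\begin{enumerate}[(a)]
\item On $\Omega^{H_j}$, $P$ agrees with a Forecaster built from $(\nu_i,H_i)_{i\le j}$ alone.
\item $P(x)\ge\nu_j(x)/30$ whenever $|x|\le H_j$, and $P(a)=0.9\rho(a)+0.1\nu_0(a)$ for $a\in\Omega$.
\item If $s>0$ and $\sum_j(j^2H_j)^s\|\nu_j\|<\infty$, then $P\in\mathcal C_s$.
\item If $\rho$ is uniform and all $\nu_j$ and $\kappa_j$ are $\eta$-fair, then $P$ is $\eta$-fair.
\end{enumerate}
\end{lem}

Property (a) lets us choose the descending sequence recursively, in response to Skeptic's bets.

\subsection{Periodic mixtures}\label{subsec:periodic}

Fix $\eta\in(0,1/A)$. Let $p_0$ be uniform on $\Omega$, and let $p_1\ne p_0$ be a rational distribution with $\max_a|p_1(a)-p_0(a)|\le\eta/2$. Put $p_\theta=(1-\theta)p_0+\theta p_1$, and let $\mu_\theta$ be the i.i.d.\ measure with marginal $p_\theta$.

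Choose rationals with $\Ent(p_1)<h_1<h_0<\log A$. Then choose an integer $L$ so large that $(1-1/L)\log A>h_0$ and that every distribution within $2/L$ of $p_1$ in the maximum norm has entropy below $h_1$. Define the decidable events
\[
 F_0(n):=\{R_n\ge h_0\},\qquad
 F_1(n):=\{\max_a|\hat p_n(a)-p_1(a)|\le2/L\}.
\]
Suppose that, for each $b\in\{0,1\}$, a sequence lies in $F_b(n)$ for infinitely many $n$. By Lemma \ref{lem:ziv}, both $R_n$ and $\Ent(\hat p_n)$ then have upper limit at least $h_0$ and lower limit at most $h_1$. Such a sequence oscillates.

A \emph{pattern} is a word $w$ over $\{*,0,1\}$ containing at least one $*$. Repeat $w$ periodically and delete the first $t$ entries. Draw letters independently, using $p_\theta$ at each $*$ and $p_b$ at each $b\in\{0,1\}$, and call the resulting law $\mu_{w,t,\theta}$. A \emph{periodic mixture} is a measure
\[
 \pi=\gamma\sum_{t=0}^{|w|-1}\int_I\mu_{w,t,\theta}\,d\theta,
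\]
where $\gamma>0$ and $I\subset[0,1]$ is a Borel set. It is stationary and $\eta/2$-fair, and $\|\pi\|=\gamma|w||I|$. We write $\pi_J$ for the mixture with $I$ replaced by $I\cap J$. If $\gamma$ is rational and $I$ is a finite union of rational intervals, each $\pi(x)$ is a rational number computable from these data.

The first lemma says that Reality can move into a very small part of a periodic mixture without enriching Skeptic.

\begin{lem}\label{lem:split}
Let $\pi$ be a periodic mixture, $U$ a clopen set, and $q<\pi(U)$. Fix a finite partition of $[0,1]$ into intervals. Then the following holds for all sufficiently large $m$. For every measure $Q$ with $Q(U)\le q$, there are an interval $J$ of the partition and $\tau\in\Omega^m$ such that $[\tau]\subset U$ and $Q(\tau)<\pi_J(\tau)$.
\end{lem}

The second changes the distant future of that part. For $b\in\{0,1\}$ and $N\ge1$, let $\pi^{b,N}$ be the periodic mixture with the same set $I$, weight $\gamma/N$ and pattern $w^Nb^{LN|w|}$. Its mass is $(L+1)\|\pi\|$.

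\begin{lem}\label{lem:insert}
For every word $x$,
\[
 \lim_{N\to\infty}\pi^{b,N}(x)=\pi(x)+L\|\pi\|\mu_b(x),\qquad
 \liminf_{N\to\infty}\pi^{b,N}\bigl([x]\cap F_b(LN|w|)\bigr)\ge\pi(x).
\]
\end{lem}

%==================================================================
\section{Proofs of the theorems}\label{sec:proofs}
%==================================================================

\subsection{Proof of Theorem \ref{thm:nohorizon}}

We may assume $\eta<1/A$. Modify the strategy so that it stops betting once its capital exceeds $90$. This preserves the horizon. Let $Q$ denote the measure of the modified strategy. It suffices to find an oscillating sequence with arbitrarily long prefixes $\tau$ such that $Q(\tau)\le90P(\tau)$.

We apply Lemma \ref{lem:hide} with $\rho$ uniform and
\[
 \nu_j=\pi_j+\varepsilon_j(\mu_0+\mu_1),\qquad\varepsilon_j=2^{-j-2},
\]
where the $\pi_j$ are periodic mixtures. Along with them we choose words $\tau_j$ and clopen sets $U_j\subset[\tau_j]$ satisfying
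\begin{equation}\label{eqn:invariant}
 Q(\tau_j)<3\pi_j(U_j).
\end{equation}
At the start of step $j$, the measures $\nu_0,\dots,\nu_j$ and the integers $H_0,\dots,H_{j-1}$ have been chosen, and they determine $Q(\tau_j)$. Initially $\pi_0=\frac12\int_0^1\mu_\theta\,d\theta$, the word $\tau_0$ is empty, and $U_0=\Omega^\infty$.

At step $j$, partition $[0,1]$ into intervals $J$ with $\|(\pi_j)_J\|\le\varepsilon_j/(4L)$. Take $m>|\tau_j|$ as in Lemma \ref{lem:split}, for $U=U_j$ and $q=Q(\tau_j)/3$. Set $H_j:=H(m)$. By Lemma \ref{lem:hide}(a), this fixes $P$ on $\Omega^{H(m)}$, and hence $Q$ on $\Omega^m$, whatever we do later. Applying Lemma \ref{lem:split} to $Q/3$, we obtain a word $\tau_{j+1}\in\Omega^m$ and a piece $\pi=(\pi_j)_J$ with
\begin{equation}\label{eqn:piece}
 [\tau_{j+1}]\subset U_j,\qquad Q(\tau_{j+1})<3\pi(\tau_{j+1}).
\end{equation}

Let $w$ be the pattern of $\pi$ and $b$ the parity of $j$. Put
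\[
 \pi_{j+1}:=\pi^{b,N},\qquad U_{j+1}:=[\tau_{j+1}]\cap F_b(LN|w|),
\]
with $N>m$ large. By Lemma \ref{lem:insert}, \eqref{eqn:invariant} holds for $j+1$. By the same lemma, as $N\to\infty$ the difference $\nu_j-\nu_{j+1}$ converges on every word to
\[
 (\pi_j-\pi)+\frac{\varepsilon_j}{2}(\mu_0+\mu_1)-L\|\pi\|\mu_b .
\]
This limit is positive on all words and $\eta/2$-fair. Only finitely many words have length at most $H_j$. So for large $N$ we have $\nu_{j+1}\le\nu_j$ on $\Omega^{H_j}$, and $\kappa_j$ is $\eta$-fair. Also $\|\nu_{j+1}\|\le2\varepsilon_j$.

We have built a descending sequence, and its Forecaster $P$ is $\beta$-mixing and $\eta$-fair. Let $\omega$ extend all the $\tau_j$. It lies in every $U_j$, so it oscillates. Finally, \eqref{eqn:piece} and Lemma \ref{lem:hide}(b) give
\[
 Q(\tau_{j+1})<3\nu_j(\tau_{j+1})\le90P(\tau_{j+1})
\]
for every $j$. \qed

\subsection{Proof of Theorem \ref{thm:threshold}(i)}

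Call $D\subset\Omega^*$ \emph{negligible} for $P$ if there is $\varepsilon\in(0,1)$ such that, almost surely, only finitely many prefixes $\omega_1^n$ can be turned into members of $D$ by changing letters among the first $\varepsilon n$. For each $D$ we construct a strategy with horizon $H$ that forces
\begin{equation}\label{eqn:finitelyoften}
 \omega_1^n\in D\text{ for only finitely many }n
\end{equation}
against every $P\in\mathcal C_s$ for which $D$ is negligible.

Let $B_k$ be the event that $\omega_1^n\in D$ for some $2^k<n\le2^{k+1}$. Let $m_k\ge0$ be least with $H(m_k+1)\ge2^{k+1}$, so that $m_k\le(k+1)/\log c$. From round $m_k+1$ on, Skeptic knows the martingale $P(B_k\mid\omega_1^t)$. He can therefore pay $P(B_k\mid\omega_1^{m_k})$ for a ticket whose final value is $1_{B_k}$. For each integer $M\ge1$, open an account with initial cash $M$ that buys these tickets as long as their total price is at most $M$. Normalize the accounts and mix them. The capital of the mixture tends to infinity whenever infinitely many $B_k$ occur and
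\begin{equation}\label{eqn:prices}
 \sum_kP(B_k\mid\omega_1^{m_k})<\infty .
\end{equation}
Mix in also the uniform measure $Q(x)=A^{-|x|}$, converted by Lemma \ref{lem:savings}. This forces $\inf_mA^mP(\omega_1^m)>0$. It remains to show that this bound implies \eqref{eqn:prices}.

Let $B_k'\supset B_k$ consist of the sequences that can be moved into $B_k$ by changing their first $\lfloor\varepsilon2^k\rfloor$ letters. This event depends only on the coordinates in $(\varepsilon2^k,2^{k+1}]$, and almost surely only finitely many $B_k'$ occur. Choose $k_0$ with $\varepsilon2^{k_0}\ge4$. With $k$ running through $k_1,k_1+k_0,k_1+2k_0,\dots$, repeated use of mixing gives
\[
 P(\text{no }B_k'\text{ occurs})\le\prod_k(1-P(B_k'))+\sum_k\beta(2^{k+1}).
\]
As $k_1\to\infty$, the left side tends to $1$ and the last sum tends to $0$. So the product is positive for all large $k_1$, and therefore $\sum_{k\ge0}P(B'_k)<\infty$. Moreover, for large $k$,
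\[
 P(B_k\mid\omega_1^{m_k})\le P(B_k')+\frac{\beta(\lfloor\varepsilon2^k\rfloor-m_k)}{P(\omega_1^{m_k})}
 = P(B_k')+O\bigl(2^{-sk}A^{k/\log c}\bigr).
\]
The error is summable because $c>A^{1/s}$. This proves \eqref{eqn:prices}, and hence \eqref{eqn:finitelyoften} is forced.

Now mix these strategies over the countably many sets
\[
 D_{w,r}=\{x:w\text{ occurs more than }r|x|\text{ times in }x\},\qquad
 D_r=\{x:Q_{LZ}(x)>2^{-r|x|}\},
\]
with $r$ rational. If $r>P(w)$, then $D_{w,r}$ is negligible by Birkhoff's theorem. We thus force $\limsup_nS_n(w)/n\le P(w)$ for all $w$. This gives \eqref{F}, since the frequencies of the words of each length sum to $1+o(1)$.

If $r<h(P)$, choose $\varepsilon$ with $r+\varepsilon\log A<h(P)$. At most $2^{rn}A^{\varepsilon n}$ words of length $n$ can be changed into members of $D_r$. So $D_r$ is negligible, by the Shannon-McMillan-Breiman theorem and the Borel-Cantelli lemma. We thus force $\liminf_nR_n\ge h(P)$, and Lemma \ref{lem:ziv} gives \eqref{E}. \qed

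\subsection{Proof of Theorem \ref{thm:threshold}(ii)}

We need a descending sequence whose mass falls almost as fast as $A^{-m}$. To achieve this, we let the prefixes of Reality's sequence recur periodically, as in a Toeplitz sequence, but on a set of sites so sparse that little entropy is lost.

\medskip\noindent\emph{Step 1: Parameters.}
Let $\rho$ be positive and not uniform, and put $\bar p(a)=0.9\rho(a)+0.1/A$. Choose integers $q,d\ge8$ with
\[
 c^s<A^{1-2/q},\qquad\Ent(\bar p)<(1-1/q)\log A,\qquad A^{d/q}>c .
\]
Put $\ell_i=qd^{\,i+i_0}$ and $g_i=A^{\ell_{i-1}/q}$. For $i_0\ge2$, the numbers $g_{-1},g_0,g_1,\dots$ are integers, each dividing the next. Take $i_0$ so large that
\begin{equation}\label{eqn:parameters}
 H(\ell_i+1)\le g_{i+2}\ \ (i\ge1),\qquad
 \sum_{i\ge1}\frac{\ell_i}{g_{i-2}}\le\frac1{2q},\qquad
 \sum_{i\ge1}g_iA^{-\ell_i/2}\le\frac12 .
\end{equation}

\medskip\noindent\emph{Step 2: Sparse periodic constraints.}
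The \emph{level} of a site $t\in\mathbb Z$ is the least $j\ge1$ with $t\in\{1,\dots,\ell_j\}+g_{j-2}\mathbb Z$, or $\infty$ if there is none. The set of sites of level $j$ has period $g_{j-2}$.

Define a probability measure $\Lambda_i$ on $\Omega^{\mathbb Z}$ as follows. For each $j\le i$, sites of level $j$ that are congruent modulo $g_j$ form one class. Every other site is a class by itself. The classes receive independent uniform letters. Then $\Lambda_i$ is invariant under $\sigma^{g_{i-2}}$, and the letters at the sites of level at most $i$ are $g_i$-periodic. An event depending only on these sites has the same probability under all $\Lambda_{i'}$ with $i'\ge i$. We denote this probability by $\Lambda$. Cylinders $[x]$ still refer to the sites $1,\dots,|x|$.

If a site of level $j$ in $\{1,\dots,m\}$ shares its class with an earlier site of this interval, then $g_j<m$. The number of such sites is at most $\sum_{j:g_j<m}\ell_j\lceil m/g_{j-2}\rceil\le m/q$. Hence
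\begin{equation}\label{eqn:entropybound}
 \Lambda([x])\le A^{-(1-1/q)|x|}\qquad(x\in\Omega^*).
\end{equation}

\medskip\noindent\emph{Step 3: The descending sequence.}
Let $\omega$ be Reality's sequence, still to be chosen. Put $G_0=\Omega^{\mathbb Z}$ and
\[
 G_i:=\bigl(G_{i-1}\cap[\omega_1^{\ell_i}]\bigr)\setminus
 \bigcup_{0<u<g_i/g_{i-1}}\sigma^{-ug_{i-1}}[\omega_1^{\ell_i}].
\]
This event depends only on sites of level at most $i$. It is therefore invariant under $\sigma^{g_i}$, up to $\Lambda_{i'}$-null sets for $i'\ge i$.

The \emph{stage} of $m\ge0$ is the least $i\ge1$ with $m\le\ell_i$. For $m$ of stage $i$, put
\[
 E_m:=G_{i-1}\cap\bigcup_{0\le u<g_i/g_{i-1}}\sigma^{-ug_{i-1}}[\omega_1^m],\qquad
 \nu_m:=\frac1{g_0}\sum_{t=0}^{g_{i-1}-1}\sigma^t_*\bigl(\Lambda_{i+1}|_{E_m}\bigr),
\]
and $H_m:=H(m+1)$. Both $\Lambda_{i+1}$ and $E_m$ are invariant under $\sigma^{g_{i-1}}$, so $\nu_m$ is stationary. We regard it as a measure on the positive coordinates. It depends only on $\omega_1^m$, and $\nu_0$ is a probability measure with uniform letter distribution.

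Within a stage, $E_m$ decreases, so $\nu_{m+1}\le\nu_m$. Now let $m=\ell_i$. The $g_i/g_{i-1}$ translates of $G_i$ by multiples of $g_{i-1}$ are, up to null sets, disjoint subsets of $E_m$. Also $E_{m+1}\subset G_i$. Therefore
\[
 g_0\nu_m\ge\sum_{t=0}^{g_i-1}\sigma^t_*\bigl(\Lambda_{i+1}|_{G_i}\bigr),\qquad
 g_0\nu_{m+1}\le\sum_{t=0}^{g_i-1}\sigma^t_*\bigl(\Lambda_{i+2}|_{G_i}\bigr).
\]
The two sums agree on words of length at most $g_{i+2}$. Indeed, $G_i$ does not involve sites of level $i+2$, and no two sites in a window of that length are congruent modulo $g_{i+2}$. By \eqref{eqn:parameters}, $\nu_{m+1}\le\nu_m$ on $\Omega^{H_m}$.

If $m$ has stage $i\ge2$, then $g_i\le A^{m/q}$, and \eqref{eqn:entropybound} gives
\[
 \|\nu_m\|\le g_i\,\Lambda([\omega_1^m])\le A^{-(1-2/q)m}.
\]
Thus $(\nu_m,H_m)$ is descending and $\sum_m(m^2H_m)^s\|\nu_m\|<\infty$. Lemma \ref{lem:hide} provides $P\in\mathcal C_s$ with letter distribution $\bar p$. Its restriction to $\Omega^{H(m+1)}$ depends only on $\omega_1^m$. The same is therefore true of Skeptic's measure $Q$ on $\Omega^{m+1}$.

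\medskip\noindent\emph{Step 4: Reality's moves.}
Put $Q'=(Q+Q_{LZ})/2$. For $m\ge1$ of stage $i$, Reality chooses $\omega_m$ to minimize
\[
 \frac{Q'(\omega_1^m)}{\Lambda(G_{i-1}\cap[\omega_1^m])}
\]
among the letters for which the denominator is positive. By Step 3, these ratios are determined by $\omega_1^{m-1}$. The ratio equals $1$ at $m=0$, and by additivity it does not increase within a stage.

At the end of stage $i$, the event $G_{i-1}$ is replaced by $G_i$. We claim that
\begin{equation}\label{eqn:loss}
 \Lambda(G_i)\ge(1-g_iA^{-\ell_i/2})\,\Lambda(G_{i-1}\cap[\omega_1^{\ell_i}]).
\end{equation}
Fix $0<u<g_i/g_{i-1}$. The number of sites of level below $i$ in $ug_{i-1}+\{1,\dots,\ell_i\}$ is at most
\[
 \sum_{1\le j<i}\ell_j\Bigl(1+\frac{\ell_i}{g_{j-2}}\Bigr)\le\frac{\ell_i}{d-1}+\frac{\ell_i}{2q}\le\frac{\ell_i}2 .
\]
The other sites of this interval have level $i$. Since $\ell_i\le g_{i-1}$, they lie in distinct classes, none of which meets $\{1,\dots,\ell_i\}$. Their letters are thus independent of each other and of $G_{i-1}\cap[\omega_1^{\ell_i}]$. The conditional probability that the interval spells $\omega_1^{\ell_i}$ is at most $A^{-\ell_i/2}$. Summing over $u$ proves \eqref{eqn:loss}.

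By \eqref{eqn:parameters}, the factors in \eqref{eqn:loss} have product at least $1/2$. Hence, for every $m$, with $i$ its stage,
\[
 Q'(\omega_1^m)\le2\Lambda(G_{i-1}\cap[\omega_1^m])\le2g_0\nu_m(\omega_1^m)\le60g_0P(\omega_1^m).
\]
So $K_m\le120g_0$. The first inequality and \eqref{eqn:entropybound} also give
\[
 \liminf_mR_m\ge(1-1/q)\log A>\Ent(\bar p)\ge h(P).
\]
Thus \eqref{E} fails. By Lemma \ref{lem:ziv}, $\hat p_m$ cannot converge to $\bar p$, so \eqref{F} fails too. \qed

\subsection{Proof of Theorem \ref{thm:zeroone}}

Replace $f(x)$ by a computed rational within $1/|x|$ of it, and $\delta(n)$ by $\delta(n)+2/n$. This preserves \eqref{eqn:stable} and both limits, and it makes comparisons with rationals decidable.

Put $n_0=N_0=1$. For $k\ge1$, search for $N_k>N_{k-1}$ such that \eqref{eqn:mean} holds with $N=N_k$ and $\varepsilon=2^{-k}$ for every $x\in\Omega^{n_{k-1}}$. Each inequality is strict and involves finitely many values of $P$, and all large $N$ work by the mean ergodic theorem. So a dovetailed search terminates. Then search for $n_k>n_{k-1}+2N_k$ with
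\[
 N_k\,\delta(n_k-2N_k)<2^{-k}.
\]

Fix a rational $r$ and a sign $\xi=\pm1$. For $i=0,1,2$, let $B_k^i$ be the event that
\[
 \xi f(\omega_1^n)>r-i2^{-k}\quad\text{for some }n\in[n_k-iN_k,\ n_{k+1}+iN_k].
\]
Iterating \eqref{eqn:stable} gives $f(\omega_{j+1}^n)\le f(\omega_1^n)+j\delta(n-j)$. For $i=0,1$ and $0\le j<N_k$, it follows that
\[
 \sigma^{-j}B_k^i\subset B_k^{i+1}\quad(\xi=1),\qquad
 B_k^i\subset\sigma^{-j}B_k^{i+1}\quad(\xi=-1).
\]
Two applications of Lemma \ref{lem:average} now give, for \emph{all} $x,y\in\Omega^{n_{k-1}}$,
\begin{equation}\label{eqn:compare}
 P(B_k^0\mid x)\le P(B_k^1)+2^{-k}\le P(B_k^2\mid y)+2^{1-k}.
\end{equation}

The event $B_k^i$ is determined by $\omega_1^{n_{k+2}}$. So Lemma \ref{lem:levy} applies along each residue class of $k$ modulo $3$. Mix the resulting strategies over the residues and over $i$, $r$ and $\xi$. This is the required algorithm.

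Call $\omega$ \emph{safe} if the capital does not tend to infinity on it. Since the capital is a nonnegative martingale, almost every sequence is safe. A safe sequence lies in infinitely many $B_k^i$ exactly when $\sum_kP(B_k^i\mid\omega_1^{n_{k-1}})=\infty$.

Let $\omega$ and $\tilde\omega$ be safe, and suppose that $\limsup_n\xi f(\omega_1^n)>r$. Then $\omega$ lies in infinitely many $B_k^0$, so its series for $i=0$ diverges. By \eqref{eqn:compare}, the series of $\tilde\omega$ for $i=2$ diverges. Hence $\tilde\omega$ lies in infinitely many $B_k^2$, and $\limsup_n\xi f(\tilde\omega_1^n)\ge r$. As $r$ and $\xi$ are arbitrary, all safe sequences have the same upper limit and the same lower limit. This proves both assertions. \qed

\subsection{Proof of Theorem \ref{thm:stationary}}

We may assume $\eta<1/A$, and we use the notation of Section \ref{subsec:periodic}. The idea is to wait until a program has committed to its bets, and only then to alter the distant future.

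\medskip\noindent\emph{Step 1: A tree of mixtures.}
We enumerate a tree whose nodes are numbered $v=0,1,\dots$ in order of creation. Node $v$ carries a periodic mixture $\pi_v$ with rational data, a clopen set $U_v$, and a rational $0<q_v<\pi_v(U_v)$. The root carries $\pi_0=\int_0^1\mu_\theta\,d\theta$, $U_0=\Omega^\infty$ and $q_0=1/2$. For $e\ge0$ put
\[
 \varepsilon_{v,e}:=2^{-v-e-4}L^{-1}\min\{1,\pi_v(U_v)-q_v\}.
\]
Each node records which of its parameters $\theta$ have been used. At its creation, none have.

Say that program $e$ \emph{certifies} $(\tau,q)$ if, on some input $(\tau,k)$, it outputs a rational below $q-2^{-k}$. If $e$ computes a measure $Q$, with error at most $2^{-k}$ on input $(\tau,k)$, this means exactly that $Q(\tau)<q$.

At time $t=1,2,\dots$ examine one tuple $(v,e,J,\tau,q)$, where $J$ is a rational interval and $q$ a positive rational. Use a computable schedule that visits each tuple infinitely often. If node $v$ exists, let $\pi$ be the restriction of $\pi_v$ to its unused parameters in $J$. The pair $(v,e)$ \emph{acts} if it has not acted before and
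\begin{enumerate}[(1)]
\item $[\tau]\subset U_v$, and $|\tau|$ exceeds the depth of $v$;
\item $\|\pi\|\le\varepsilon_{v,e}$ and $\pi(\tau)>q$;
\item a search of $t$ steps finds that $e$ certifies $(\tau,q)$.
\end{enumerate}
In that case, mark the parameters of $\pi$ as used at $v$. Let $w$ be the pattern of $\pi$, and let $b$ be the parity of the depth of $v$. By Lemma \ref{lem:insert}, a search finds $N\ge t$ such that the set $U':=[\tau]\cap F_b(LN|w|)$ satisfies $\pi^{b,N}(U')>q$, and such that
\begin{equation}\label{eqn:small}
 \bigl|\pi^{b,N}(x)-\pi(x)-L\|\pi\|\mu_b(x)\bigr|\le2^{-t}\qquad(|x|\le t).
\end{equation}
Create a child of $v$ carrying $(\pi^{b,N},U',q)$.

\medskip\noindent\emph{Step 2: The Forecaster.}
Start from the measure $\pi_0+\mu_0+\mu_1$, and at each action add $\pi^{b,N}-\pi-L\|\pi\|\mu_b$. The total mass stays equal to $3$. Since $L\sum_{v,e}\varepsilon_{v,e}\le1/4$, the current measure is always the sum of the unused parts of all nodes and of multiples of $\mu_0$ and $\mu_1$ with coefficients at least $3/4$. By \eqref{eqn:small}, it converges computably on every word. Call the limit $3P$. Then $P$ is computable, stationary, positive on all words and $\eta$-fair.

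Let $\pi_v^\infty$ be the restriction of $\pi_v$ to the parameters that are never used. Then
\begin{equation}\label{eqn:remain}
 3P(U_v)\ge\pi_v^\infty(U_v)\ge\pi_v(U_v)-\sum_e\varepsilon_{v,e}>q_v .
\end{equation}

Suppose that $e$ computes a finite measure $Q$ with $Q(U_v)\le q_v$. We claim that $(v,e)$ acts. Apply Lemma \ref{lem:split} to $\pi_v^\infty$, using rational intervals $J$ with $\|(\pi_v)_J\|\le\varepsilon_{v,e}$. We obtain $J$, a word $\tau$ satisfying (1), and a rational $q$ with
\[
 Q(\tau)<q<(\pi_v^\infty)_J(\tau).
\]
For this tuple, (2) holds at all times after the creation of $v$, and (3) holds at all late times. So $(v,e)$ acts, through this tuple or another one.

\medskip\noindent\emph{Step 3: The sequence.}
We use the familiar method of adding one strategy at a time with a small weight \cite{DH}. List all computable probability measures as $V_1,V_2,\dots$. The list need not be effective. Start with the root $v_0$ and $Q_0=0$.

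Suppose that $Q_j(U_{v_j})<q_{v_j}$. Choose a rational $c_{j+1}>0$ so small that $Q_{j+1}:=Q_j+c_{j+1}V_{j+1}$ satisfies the same inequality. Let $e$ be a program for $Q_{j+1}$. By Step 2, the pair $(v_j,e)$ acts through some word $\tau_{j+1}$ and creates a node $v_{j+1}$. By (3) and \eqref{eqn:remain},
\[
 Q_{j+1}(U_{v_{j+1}})\le Q_{j+1}(\tau_{j+1})<q_{v_{j+1}}<3P(\tau_{j+1}).
\]
So the induction continues.

We have $U_{v_{j+1}}\subset[\tau_{j+1}]\subset U_{v_j}$ and $|\tau_j|\to\infty$. The sequence $\omega$ extending all $\tau_j$ therefore lies in every $U_{v_j}$, and it oscillates. For every $i$ and all $j\ge i$ we have $V_i(\tau_j)/P(\tau_j)\le3/c_i$. Thus no computable strategy has capital tending to infinity on $\omega$. By Lemma \ref{lem:savings}, $\omega$ is computably random.

Theorem \ref{thm:zeroone}, applied to the letter frequencies, shows that $P$ cannot be ergodic. \qed

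%==================================================================
\section{Applications}\label{sec:app}
%==================================================================

\subsection{Entropy and other limit theorems}

Many statistics satisfy \eqref{eqn:stable}. Suppose that $G:\Omega^*\to\mathbb R$ obeys
\begin{equation}\label{eqn:G}
 G(x)\le G(ax)+C
\end{equation}
with a constant $C\ge0$. Let $b_n>0$ increase to infinity, with $b_n/n$ nonincreasing. Then $f(x)=\arctan(G(x)/b_{|x|})$ satisfies \eqref{eqn:stable} with $\delta(n)=1/n+C/b_n$. This follows from $b_{n+1}/b_n\le1+1/n$ and the inequality
\[
 \arctan(\gamma u+v)\le\arctan u+(\gamma-1)+v\qquad(\gamma\ge1,\ v\ge0).
\]

We first obtain the entropy of a game, in the sense proposed in \cite{NF}.

\begin{prop}\label{prop:entropy}
One algorithm with oracle access to $P$ forces \eqref{F}, \eqref{E} and $-\frac1n\log P(\omega_1^n)\to h(P)$ against every ergodic Forecaster.
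\end{prop}

\begin{proof}
Word counts satisfy \eqref{eqn:G} with $C=0$. So does $-\log P(x)$, by stationarity. Apply Theorem \ref{thm:zeroone} to each of them with $b_n=n$, and mix. The classical theorems of Birkhoff and Shannon-McMillan-Breiman identify the forced limits. Mix in $Q_{LZ}$, converted by Lemma \ref{lem:savings}. This forces $Q_{LZ}/P$ to stay bounded, and hence $\liminf_nR_n\ge h(P)$. Lemma \ref{lem:ziv} gives the reverse inequality.
\end{proof}

The running time of such an algorithm cannot be bounded independently of $P$. An algorithm that always makes its $n$th move within $t(n)$ steps asks only about words of length at most $t(n)$, so Theorem \ref{thm:nohorizon} applies to it. Likewise, by Theorem \ref{thm:threshold}(ii), no algorithm with a fixed subexponential time bound forces \eqref{F} or \eqref{E} throughout any class $\mathcal C_s$.

\begin{prop}
Let $P$ be a computable ergodic Forecaster, and let $G$ and $(b_n)$ be computable and as above. On every computably random sequence, the upper and lower limits of $G(\omega_1^n)/b_n$ equal their almost sure values.
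\end{prop}

\begin{proof}
We may take $C$ to be an integer. All inputs of Theorem \ref{thm:zeroone} are then computable, and so is its strategy.
\end{proof}

For example, if $g$ is computable and $g(xy)\le g(x)+g(y)$, then $G=-g$ satisfies \eqref{eqn:G}. So Kingman's theorem for $g$ holds on every computably random sequence. Taking $G(\omega_1^n)=S_n(a)-nP(a)$ and $b_n=\sqrt{n\log\log(n+4)}$ shows that the law of the iterated logarithm for letter counts holds on all computably random sequences whenever it holds almost surely. No effective proof of the classical statement is needed.

\subsection{Szil\'ard's engine}

In the generalized Szil\'ard engine of \cite[Section 4.1]{NF}, the relative sizes of the $A$ chambers are the forecasts. Nature's letter is the chamber holding the molecule, and Scientist's store of energy is the capital. For Markov schedules of chamber sizes, Theorem \ref{thm:NF} derives statistical regularity from the impossibility of extracting unlimited work.

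Suppose now that the schedule is a computable stationary Forecaster, and that Scientist must follow a computable prudent protocol. If the schedule is ergodic, Proposition \ref{prop:entropy} shows that the derivation remains valid. Without ergodicity it fails. By Theorem \ref{thm:stationary}, there is a schedule with all relative chamber sizes within $\eta$ of $1/A$, and a sequence of molecule positions whose frequencies do not converge, from which every such Scientist extracts only bounded work.

%==================================================================
\section{Concluding remarks}\label{sec:conclusion}
%==================================================================

Against a Markov Forecaster, one code forces the law of large numbers. Against all ergodic Forecasters, an algorithm can still do so, but it must inspect forecasts that are never issued, at a depth that cannot be fixed in advance. Against all stationary Forecasters, no algorithm forces even the existence of limiting frequencies.

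Theorem \ref{thm:threshold} leaves the critical case $c=A^{1/s}$ open. Its lower bound does not provide $\eta$-fair Forecasters, and we do not know whether that restriction changes the exponent. It would also be of interest to determine the necessary horizon for mixing rates slower than every polynomial.

%==================================================================
\appendix
\section{Proofs of lemmas}
%==================================================================

\subsection{Proof of Lemma \ref{lem:savings}}

For $j\ge1$, follow the given strategy until its capital exceeds $2^j$, and then stop betting. Mix these accounts with weights $2^{-j}$. If the original capital is unbounded, every account eventually contributes at least $1$ forever. For the effective version, stop when a computed rational approximation to the capital, accurate to within $1$, exceeds $2^j+1$. \qed

\subsection{Proof of Lemma \ref{lem:ziv}}

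Lemmas 2.1 and 2.4 of \cite{NF}, which rest on Ziv's inequality, show that $R_n\le\hat h_{\ell,n}+o(1)$ for every sequence and every fixed $\ell\ge1$. Here $\hat h_{\ell,n}$ is the empirical conditional entropy of a letter given its $\ell$ predecessors in the cyclic word $\omega_1^n$. It is at most $\Ent(\hat p_n)$. Under \eqref{F} it converges to the corresponding conditional entropy of $P$, which tends to $h(P)$ as $\ell\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:levy}}

Put $c_j=P(E_j\mid\omega_1^{t_{j-1}})$. Consider the two martingales whose values at time $t_k$ are
\[
 M^\pm_k=\prod_{j=1}^k\Bigl(1\pm\frac{1_{E_j}-c_j}{2}\Bigr),
\]
interpolated by conditional expectations. Between times $t_k$ and $t_{k+1}$ they are at least $M^\pm_k/2$. If $\sum c_j<\infty$ and infinitely many $E_j$ occur, then $M^+_k\to\infty$. If $\sum c_j=\infty$ and finitely many occur, then $M_k^-\to\infty$. Their average is the required capital process. \qed

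\subsection{Proof of Lemma \ref{lem:average}}

For any event $B$, \eqref{eqn:mean} shows that the average of $P(B\cap\sigma^{-j}[x])$ over $0\le j<N$ is within $\varepsilon P(x)$ of $P(B)P(x)$. The same holds for the average of
\[
 P(\sigma^{-j}B\cap[x])=P\bigl(\sigma^{-(N-1)}B\cap\sigma^{-(N-1-j)}[x]\bigr).
\]
If $E\subset\sigma^{-j}E'$, stationarity gives
\[
 P(E\cap[x])\le P(\sigma^{-j}E'\cap[x]),\qquad P(E\cap\sigma^{-j}[x])\le P(E'\cap[x]).
\]
If $\sigma^{-j}E\subset E'$, it gives
\[
 P(E\cap[x])\le P(E'\cap\sigma^{-j}[x]),\qquad P(\sigma^{-j}E\cap[x])\le P(E'\cap[x]).
\]
In either case, average over $j$ and divide by $P(x)$. \qed

\subsection{Proof of Lemma \ref{lem:hide}}

\emph{Concatenating blocks.}
Let $\Gamma$ be a measure on nonempty words with $\sum_w|w|\Gamma(w)=1$, and put $\gamma=\sum_w\Gamma(w)$. Choose a pair $(w,i)$ with $1\le i\le|w|$, each pair having probability $\Gamma(w)$. Output $w_i^{|w|}$, followed by independent blocks with law $\Gamma/\gamma$. This is the usual stationary version of a regenerative process. Denote its law by $P_\Gamma$.

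Let $\Gamma_{\rm pre}(y)$ and $\Gamma_{\rm suf}(y)$ be the total weights of the words beginning and ending with $y$. Splitting a nonempty word $x$ at the block boundaries gives
\begin{equation}\label{eqn:blocks}
 P_\Gamma(x)=\sum_w\Gamma(w)\,\#(x,w)
 +\sum_{x=x_0\cdots x_r}\Gamma_{\rm suf}(x_0)\,\frac{\Gamma(x_1)}{\gamma}\cdots\frac{\Gamma(x_{r-1})}{\gamma}\,\frac{\Gamma_{\rm pre}(x_r)}{\gamma}.
\end{equation}
Here $\#(x,w)$ counts the occurrences of $x$ in $w$, and the second sum runs over factorizations into at least two nonempty words.

For a finite stationary measure $\mu$, let $\mu^{[T]}$ be its restriction to $\Omega^T$, viewed as a measure on words. Suppose that $|x|\le n\le T$. A term $\mu^{[T]}$ of $\Gamma$ contributes $(T-|x|+1)\mu(x)$ to the first sum in \eqref{eqn:blocks}. It contributes $\mu(x_0)$ to $\Gamma_{\rm suf}(x_0)$, $\mu(x_r)$ to $\Gamma_{\rm pre}(x_r)$, $\|\mu\|$ to $\gamma$, and nothing to the $\Gamma(x_i)$. This proves the following exchange rule.
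\begin{quote}
On $\Omega^n$, the measure $P_\Gamma$ depends on a group of terms $\sum_i\mu_i^{[T_i]}$ with all $T_i\ge n$ only through the restrictions of $\sum_i\mu_i$ and $\sum_iT_i\mu_i$ to $\Omega^n$.
\end{quote}

\noindent\emph{Construction, and properties (a) and (b).}
Put
\[
 T_j=(j+2)^2H_j,\qquad e_0=\frac1{10T_0},\qquad
 e_{j+1}=e_j\frac{T_j-H_j}{T_{j+1}-H_j},\qquad t_j=e_jT_j .
\]
Then $0<e_{j+1}\le e_j$ and $t_j=t_{j+1}+(e_j-e_{j+1})H_j$. It follows that
\[
 t_j\bigl(1-(j+2)^{-2}\bigr)\le t_{j+1}\le t_j,
\]
and hence $1/20\le t_j\le1/10$.

Start with $\Gamma_0=0.9\rho+e_0\nu_0^{[T_0]}$, where $\rho$ is a measure on words of length one. Obtain $\Gamma_{j+1}$ from $\Gamma_j$ by replacing the term $e_j\nu_j^{[T_j]}$ with
\begin{equation}\label{eqn:replace}
 e_j\kappa_j^{[T_j]}+(e_j-e_{j+1})\nu_{j+1}^{[H_j]}+e_{j+1}\nu_{j+1}^{[T_{j+1}]}.
\end{equation}
On $\Omega^{H_j}$, the two sums in the exchange rule equal $e_j\nu_j$ and $t_j\nu_j$, both before and after the replacement. So the normalization is preserved, and $P_{\Gamma_{j+1}}=P_{\Gamma_j}$ on $\Omega^{H_j}$.

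The first two terms of \eqref{eqn:replace} are never changed again. The third has length-weighted mass $t_{j+1}\|\nu_{j+1}\|$, which tends to $0$. Hence $\Gamma_j$ converges in the length-weighted $\ell^1$ norm to a normalized measure $\Gamma$. Put $P=P_\Gamma$. By \eqref{eqn:blocks}, $P=P_{\Gamma_j}$ on $\Omega^{H_j}$. All these measures have full support, because of the term $0.9\rho$. This proves (a).

For $1\le|x|\le H_j$, the first sum in \eqref{eqn:blocks} gives
\[
 P(x)\ge e_j(T_j-H_j)\nu_j(x)\ge\tfrac34t_j\nu_j(x)\ge\nu_j(x)/30 .
\]
The formula for $P(a)$ is \eqref{eqn:blocks} for $\Gamma_0$. This proves (b).

\medskip\noindent\emph{Mixing, and property (c).}
Take two independent copies of the process, together with their block boundaries. If both start a block at the same site in $\{m+1,\dots,m+n\}$, switch from the first copy to the second at the first such site. The result has law $P$. When a switch occurs, its first $m$ letters come from one copy and its letters after time $m+n$ come from the other. Hence $\beta(n)$ is at most the probability that there is no common start.

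A common start exists if each copy has more than $n/2$ starts in the interval. For one copy, this holds provided that the first start comes within $n/10$ steps and the next $\lceil n/2\rceil$ blocks have total length at most $0.8n$. The first condition fails with probability at most $\sum_{|w|>n/10}|w|\Gamma(w)$, which tends to $0$. The mean block length is $1/\gamma\le10/9$. So the probability that the second condition fails tends to $0$, by the weak law of large numbers. Thus $P$ is $\beta$-mixing.

Under the hypothesis of (c),
\[
 \sum_w|w|^{1+s}\Gamma(w)\le1+\sum_jT_j^s\,t_j\|\nu_j\|<\infty .
\]
The first failure probability is then $O(n^{-s})$ by Markov's inequality. So is the second, by the theorem of Baum and Katz \cite{BK}: if $X_1,X_2,\dots$ are i.i.d.\ with $\mathbb E|X_1|^{1+s}<\infty$, then
\[
 \Pr\bigl(|X_1+\dots+X_k-k\,\mathbb EX_1|>\varepsilon k\bigr)=o(k^{-s})\qquad\text{for every }\varepsilon>0 .
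\]

\noindent\emph{Property (d).}
Condition on the term of $\Gamma$ from which each block is drawn, and on the starting position in the first block. The blocks are then independent. Each has the law of an initial segment of an $\eta$-fair process; for the truncated first block this uses stationarity. So the conditional law is $\eta$-fair, and this property is preserved by mixtures. \qed

\subsection{Proof of Lemma \ref{lem:split}}

Fix a letter $a$ with $p_0(a)\ne p_1(a)$. Under $\mu_{w,t,\theta}$, the frequency $\hat p_m(a)$ converges almost surely to a number $\varphi(\theta)$. The function $\varphi$ is affine, and it is not constant because $w$ contains $*$.

For the intervals $J$ of the partition, the events $W_J=\{\hat p_m(a)\in\varphi(J)\}$ are disjoint, and $\pi_J(W_J^c)\to0$ as $m\to\infty$. Thus, for all large $m$, the set $U$ is a union of cylinders of length $m$ and $\sum_J\pi_J(U\cap W_J)>q$. If $Q(U)\le q$, then $Q(U\cap W_J)<\pi_J(U\cap W_J)$ for some $J$. The same inequality holds on one of the cylinders of length $m$ in $U\cap W_J$. \qed

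\subsection{Proof of Lemma \ref{lem:insert}}

Each starting position in the pattern $w^Nb^{LN|w|}$ has weight $\gamma/N$. For all but $2|x|$ of these positions, a window of length $|x|$ lies entirely in the first part or entirely in the second. The positions in the first part contribute $\pi(x)+O(1/N)$, and those in the second contribute $L\|\pi\|\mu_b(x)+O(1/N)$. This proves the first assertion.

Put $n=LN|w|$, and start in the first part. Then at least $n-n/L$ of the first $n$ letters have law $p_b$. It suffices to show that the probability of $F_b(n)$ tends to $1$, uniformly in $\theta$ and in the starting position.

For $b=1$, the mean of $\hat p_n$ is within $1/L$ of $p_1$, and Chebyshev's inequality applies. For $b=0$, at most $2^{h_0n}$ words of length $n$ have $R_n<h_0$, and each has probability at most $A^{-(1-1/L)n}$. The product of these two numbers tends to $0$ by the choice of $L$. \qed

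\end{document}
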